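# Learning Butterfly Transforms with Unknown Permutations and Unknown Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a fast algorithm for a linear map from its matrix. Polynomial-time guarantees for butterfly factorization have so far required the orderings of the rows and columns to be given. We show that, for an invertible matrix without zero entries, neither the orderings nor the architecture need to be known. The balanced partitions of such a matrix into rank-one blocks form a modular lattice, so its factorizations obey a Jordan–Hölder theorem. As a result, a greedy algorithm finds the cheapest factorization, over all permutations, depths and radices, in polynomial time. The method extends to noisy data. For dyadic complex Hadamard butterflies, such as permuted Fourier and Walsh–Hadamard matrices, it attains the minimax rate up to logarithmic factors, even when the noise level grows polynomially with the dimension.

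## 1 Introduction

### 1.1 Butterfly Models

Many fast linear transforms are products of a few sparse matrices arranged as in the fast Fourier transform of Cooley and Tukey (1965). Such products also serve as trainable replacements for the dense layers of neural networks (Dao et al., 2019, 2022).

An *architecture* is a list of integers $q_1,\dots,q_L\ge2$, the *radices*, with product $n$. A *butterfly factorization* of an $n\times n$ matrix $M$ labels the rows and the columns by bijections $i\mapsto(i_1,\dots,i_L)$ and $j\mapsto(j_1,\dots,j_L)$ onto $\prod_l\{1,\dots,q_l\}$, and represents the entries as

$$M_{ij}=\prod_{l=1}^L G_l[j_{<l};i_{>l}](i_l,j_l).\tag{1}$$

Here each *gate* $G_l[j_{<l};i_{>l}]$ is a $q_l\times q_l$ matrix. Equivalently, $M=\Pi_1X_1\cdots X_L\Pi_2$, where $\Pi_1,\Pi_2$ are permutation matrices and $X_l$ is supported on $I_{q_1\cdots q_{l-1}}\otimes\mathbf 1_{q_l\times q_l}\otimes I_{q_{l+1}\cdots q_L}$.

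The *cost* of (1) is $n\sum_lq_l$. It counts both the parameters and the multiplications needed to apply $M$ to a vector. The case $L=2$ gives Monarch matrices, and the case where every $q_l=2$ gives *dyadic* butterflies. Every matrix has the trivial factorization with $L=1$.

### 1.2 Unknown Structure in Butterfly Models

Dao et al. (2019) asked how much prior knowledge is needed to learn a fast algorithm for a given transform. They fitted dyadic butterflies by gradient descent over a restricted family of permutations. The earlier method of Egner and Püschel (2001) relies on a combinatorial search for symmetries. When the labels and the architecture are known, the fitting problem is well understood: Le et al. (2024) and Persson et al. (2026) give efficient algorithms with near-optimal error.

Zheng et al. (2023) posed the problem with arbitrary unknown permutations and noted that it is conjectured to be difficult. They reduced it to finding nested partitions of the matrix into rank-one blocks and proposed a spectral clustering heuristic. On the Fourier matrix of order 128 with 10% noise, the heuristic succeeded in half of the trials. Le et al. (2024) list unknown permutations among the directions left for future work. We are not aware of an earlier polynomial-time algorithm with a recovery guarantee for general dense invertible butterflies.

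One obstacle is that the partitions are not identifiable. The Walsh–Hadamard matrix has $n^{\Omega(\log n)}$ valid partitions, and those chosen at different scales need not be nested. We show that, for an invertible matrix without zeros, this ambiguity is harmless: every valid choice can be completed to an optimal factorization. We obtain three algorithmic results.

1. The cheapest factorization (1) can be found in $O(n^5)$ field operations, with no genericity assumption (Theorem 2).
2. If the $2\times2$ submatrices of the gates are separated from singularity, the optimal radices and an accurate factorization can be found under adversarial relative errors of order $1/\log n$ in all entries (Theorem 3).
3. For dyadic complex Hadamard butterflies, and for their analogues with bounded prime radices and separated gates, in Gaussian noise of level $\sigma\le n^{1/17}$, a polynomial-time estimator has squared error $O(\sigma^2n\ln^5n)$. Every estimator has worst-case error $\Omega(\sigma^2n\ln n)$ in the dyadic case, even with known permutations (Theorems 4 and 5).

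Rank-one block decompositions of complex Hadamard and type II matrices are known as generalized tensor products (Hosoya and Suzuki, 2003; Diţă, 2004). They correspond to imprimitivity of association schemes (Hosoya and Suzuki, 2003) and produce intermediate subfactors (Nicoara, 2010). For those matrices, our lattice theorem is close to the Jordan–Hölder theory of association schemes (Zieschang, 2005). Our proof of that theorem needs no orthogonality and works over any field.

Section 2 describes the lattice and the exact algorithm. Section 3 states the error bounds under noise, and Section 4 constructs the estimator for Gaussian noise. All proofs are in Appendix A.

## 2 Factorization without Noise

### 2.1 Notation

Let $[m]=\{1,\dots,m\}$ and $n\ge2$. We write $M_i$ for row $i$ of $M$, $M_{ab}$ for the submatrix on rows $a$ and columns $b$, and $1_b$ for the indicator vector of $b$. Products of row vectors are entrywise. The *cross ratios* of a matrix $A$ without zeros are

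$$\chi_A(i,k;j,m)=\frac{A_{ij}A_{km}}{A_{im}A_{kj}},\qquad\chi=\chi_M .$$

A submatrix has rank one if and only if all its cross ratios equal 1.

For a partition $R$, let $|R|$ be the number of classes and $R[i]$ the class of $i$. Write $i\sim_Rk$ if $R[i]=R[k]$, and $R\preceq R'$ if $R$ refines $R'$. The coarsest common refinement is $R\wedge R'$, and the finest common coarsening is $R\vee R'$.

Let $x=(R,C)$ and $y=(R',C')$ be pairs consisting of a row partition and a column partition. Write $x\le y$ if $R\preceq R'$ and $C'\preceq C$. The join and meet in this order are

$$x\vee y=(R\vee R',\,C\wedge C'),\qquad x\wedge y=(R\wedge R',\,C\vee C').$$

The pair $x$ is a *grid* if every class of $R$ has $|C|$ rows and every class of $C$ has $|R|$ columns. A grid has $n$ blocks with $n$ entries each. We put $\nu(x)=|C|$. The blocks of the least grid $\mathbf 0$ are the rows, and those of the greatest grid $\mathbf 1$ are the columns. A *chain* is a sequence of grids $\mathbf 0=x_0<\dots<x_L=\mathbf 1$. Its radices are the integers $\nu(x_l)/\nu(x_{l-1})\ge2$.

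### 2.2 The Structure of the Rank-One Partitions

The following condition is in force throughout the paper.

**Assumption A1.** The matrix $M$ is invertible and has no zero entries.

For a matrix of the form (1), this says exactly that every gate is invertible and has no zero entries.

A grid is a *split* of $M$ if all its blocks have rank one. Factorizations correspond to chains of splits (Zheng et al., 2023; Le et al., 2024). We need the following version of this fact.

**Lemma 1.** *(a) Given (1), let $R_l$ group the rows by $i_{>l}$ and let $C_l$ group the columns by $j_{\le l}$. Then $t_l=(R_l,C_l)$, $0\le l\le L$, is a chain of splits with radices $q_1,\dots,q_L$.*

*(b) Given a chain $(x_l)_{l=0}^L$ and a matrix $A$ without zeros, one can compute in $O(n^2L)$ operations a matrix $B$, factored as in (1) with the radices of the chain, such that each $A_{ij}/B_{ij}$ is a product of $L$ cross ratios of $A$. The $l$-th of them lies inside a block of $x_l$. In particular, $B=A$ if every $x_l$ is a split of $A$.*

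**Theorem 1.** *Over any field, if $x$ and $y$ are splits of $M$, then so are $x\vee y$ and $x\wedge y$, and*

$$\nu(x\vee y)\,\nu(x\wedge y)=\nu(x)\,\nu(y).\tag{2}$$

*All maximal chains of splits have the same multiset of radices.*

Thus $\ln\nu$ is a strictly increasing valuation, and the splits form a modular lattice. We call the multiset in Theorem 1 the *canonical radices* of $M$.

### 2.3 A Procedure for Optimal Factorization

By Theorem 1, it suffices to find one maximal chain. We use a closure operation, similar in spirit to the computation of blocks of a permutation group (Atkinson, 1975).

For a row partition $R$, let $C(R)$ put columns $j,m$ together when $\chi(i,k;j,m)=1$ for all $i\sim_Rk$. Let $\Phi(R)$ be the finest row partition for which all the matrices

$$M\operatorname{diag}(1_b)M^{-1},\qquad b\in C(R),$$

are block diagonal. Its classes are the connected components of the union of their supports, viewed as an undirected graph.

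**Lemma 2.** *One has $R\preceq\Phi(R)$, so iterating $\Phi$ reaches a fixed point $\bar R$ within $|R|$ steps. The pair $\operatorname{cl}(R)=(\bar R,C(\bar R))$ is the least split whose row partition is refined by $R$. Moreover, $\operatorname{cl}(R)\ge x$ for every split $x$ whose row partition refines $R$.*

**Algorithm 1.** Start at $x=\mathbf 0$. While $x=(R,C)\ne\mathbf 1$, do the following.

1. For each class $a\ne R[1]$, merge $a$ with $R[1]$ and compute the closure of the resulting partition.
2. Replace $x$ by a closure with the smallest $\nu$.

Finally, apply Lemma 1(b) to $M$ and the chain of visited splits.

**Theorem 2.** *Algorithm 1 uses $O(n^5)$ field operations and zero tests, and returns a factorization of $M$ with the canonical radices. The radices of any other factorization are obtained by dividing the canonical radices into groups and multiplying within each group. Consequently, the output has the smallest cost over all architectures and permutations, and it is dyadic whenever $M$ has a dyadic factorization.*

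**Example 1.** Let $M$ be the Fourier matrix of an abelian group of order $n$, with rows and columns permuted arbitrarily. Each subgroup gives a split, formed by its cosets and the cosets of its annihilator. A composition series gives a chain with prime radices, which is necessarily maximal. Algorithm 1 therefore returns a fast transform whose radices are the prime factors of $n$. For $\mathbb Z_2^L$ there are at least $2^{\lfloor L^2/4\rfloor}$ subgroups, so the splits cannot be enumerated in polynomial time.

## 3 The Errors under Noise

### 3.1 Detectability of the Levels

From now on, matrices are complex. For $z\ne0$, put $\rho(z)=\big|\ln|z|\big|+\big|z/|z|-1\big|$. Then $\rho(1/z)=\rho(z)$ and $\rho(zw)\le\rho(z)+\rho(w)$. The quantity $\rho(z)$ is comparable to $|z-1|$ near 1, and equals $|z-1|$ on the unit circle.

**Assumption A2.** For a known $\gamma>0$, the matrix $M$ has a factorization (1) in which every gate $G$ satisfies $\rho(\chi_G(u,u';v,v'))\ge\gamma$ whenever $u\ne u'$ and $v\ne v'$.

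Every dyadic butterfly satisfying A1 satisfies A2 for some $\gamma>0$. The condition concerns single gates. It does not make the splits unique, and it does not restrict the magnitudes of the entries of $M$.

For the analysis, fix a factorization as in A2, with its chain $t_l=(R_l,C_l)$. The algorithms do not know it. The *level* of two distinct rows is $\lambda(i,k)=\max\{l:i_l\ne k_l\}$, and that of two distinct columns is $\lambda(j,m)=\min\{l:j_l\ne m_l\}$. If both levels equal $l$, all factors in (1) except the $l$-th cancel from $\chi(i,k;j,m)$, leaving a cross ratio of one gate. Together with Lemma 1(a), this gives

$$\rho(\chi(i,k;j,m))\ge\gamma\ \text{ if }\lambda(i,k)=\lambda(j,m),\qquad\chi(i,k;j,m)=1\ \text{ if }\lambda(i,k)<\lambda(j,m).\tag{3}$$

An *$R$-pair* $(I,I')$ consists of a uniform row $I$ and a uniform row $I'\in R[I]$. A $C$-pair $(J,J')$ is defined likewise and is drawn independently. Define the pseudometrics

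$$d_C^2(i,k)=\mathbb E\,\rho^2(\chi(i,k;J,J')),\qquad d_R^2(j,m)=\mathbb E\,\rho^2(\chi(I,I';j,m)).$$

We measure how far a grid $x=(R,C)$ is from being a split by

$$\delta_A(x)=\max_{i\sim_Rk,\ j\sim_Cm}\rho(\chi_A(i,k;j,m)),\qquad\delta=\delta_M,$$

$$\Delta(x)=\max\Big\{\max_{i\sim_Rk}d_C(i,k),\ \max_{j\sim_Cm}d_R(j,m)\Big\},\qquad D(x)=\mathbb E\,\rho^2(\chi(I,I';J,J')).$$

The next lemma shows that an approximate split has an exact combinatorial structure.

**Lemma 3.** *Assume A2, and let $x=(R,C)$ be a grid with $\Delta(x)\le\gamma/10$. Let $\Lambda(x)$ be the set of levels that occur inside classes of $R$. Then the levels that occur inside classes of $C$ are exactly those of $[L]\setminus\Lambda(x)$, and $\nu(x)=\prod_{l\in\Lambda(x)}q_l$.*

In particular, no split lies strictly between $t_{l-1}$ and $t_l$, so the $q_l$ are the canonical radices. We now show that an approximate split can always be extended without increasing its defect.

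**Lemma 4.** *In the setting of Lemma 3, let $x\ne\mathbf 1$, let $l$ be the least level outside $\Lambda(x)$, and put $y=x\vee t_l=(R',C')$.*

*(a) One has $t_{l-1}\le x$, and $y$ is a grid with $\nu(y)=q_l\nu(x)$. Inside a class of $R'$, each class of $R$ meets each class of $R_l$ in exactly one class of $R_{l-1}$.*

*(b) If $i\not\sim_{R'}k$, then $d_{C'}(i,k)\ge\gamma/2-2\Delta(x)$.*

*(c) One has $\delta(y)\le\delta(x)$. If all $|M_{ij}|=1$, then also $\Delta(y)\le\Delta(x)$ and $D(y)\le D(x)$.*

Because part (c) loses no constant factor, the errors of a greedy search add over the levels instead of multiplying.

### 3.2 The Errors under Bounded Perturbations

**Algorithm 2.** Given $A$, start at $x=\mathbf 0$. While $x=(R,C)\ne\mathbf 1$, form one candidate $z$ for each row $h\ne1$.

1. Relate columns $j,m$ if $j\sim_Cm$ and $\rho(\chi_A(1,h;j,m))\le\gamma/4$.
2. Relate rows $i,k$ if $\rho(\chi_A(i,k;j,m))\le\gamma/4$ for all related $j,m$.
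3. Keep the candidate if these are equivalence relations defining a grid $z>x$, and if $\rho(\chi_A(i,k;j,m))>\gamma/4$ whenever $i,k$ are together in $z$ but not in $x$, while $j,m$ are together in $x$ but not in $z$.

Move to a kept candidate with the smallest $\delta_A(z)$, or report failure if there is none. At the end, apply Lemma 1(b) to $A$.

**Theorem 3.** *Assume A2, and let $\rho(A_{ij}/M_{ij})\le\varepsilon\le\gamma/(100\log_2n)$ for all $i,j$. In polynomial time, Algorithm 2 returns a matrix $B$, factored with the canonical radices of $M$, such that*

$$\max_{i,j}\rho(A_{ij}/B_{ij})\le4L^2\varepsilon .$$

### 3.3 The Estimation Errors under Gaussian Noise

A matrix is *complex Hadamard* if its entries have modulus one and its rows are orthogonal. Let $\mathcal H(n,\gamma)$ be the set of such matrices that satisfy A2 with prime radices.

By Lemma 6 in the Appendix, $\mathcal H(2^L,2)$ contains *every* complex Hadamard matrix that has a dyadic factorization. The matrices of Example 1 belong to $\mathcal H(n,2\sin(\pi/p))$, where $p$ is the largest prime factor of $n$, because the cross ratios in A2 are then nontrivial $q_l$-th roots of unity.

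We observe

$$A=M+\sigma\Xi,\tag{4}$$

where $\sigma$ is known and $\Xi$ has independent standard circular complex Gaussian entries. Real Gaussian noise reduces to (4) by adding independent imaginary noise.

**Theorem 4.** *For every $\gamma>0$ there are constants $n_0$ and $H_0$ with the following property. Let $n\ge n_0$, $0<\sigma\le n^{1/17}$ and $M\in\mathcal H(n,\gamma)$. With probability at least $1-1/n$, the polynomial-time procedure of Section 4 returns a matrix $\hat M$, factored with the canonical radices of $M$, such that*

$$\|\hat M-M\|_F^2\le H_0\,\sigma^2n\ln^5n .$$

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for all large $n=2^L$ and all $0<\sigma\le n^{1/17}$,*

$$\inf_{\hat M}\ \sup_{M\in\mathcal H(n,2)}\mathbb P\big\{\|\hat M-M\|_F^2\ge c_0\,\sigma^2n\ln n\big\}\ge\tfrac12 .$$

*This holds even if the labels in (1) are known.*

For comparison, the estimators $A$ and $0$ have errors of order $\sigma^2n^2$ and $n^2$. All singular values of $M$ are equal, so there is no global low-rank structure to exploit.

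**Remark 1. Scope of the results.** Theorem 1 fails without A1. For the $4\times4$ identity matrix, and for the all-ones matrix, the grids $(12|34,\,13|24)$ and $(12|34,\,14|23)$ are splits, but their join is not a grid. We do not treat such matrices, blocks of higher rank, or the best approximation of an arbitrary matrix. Theorem 2 optimizes over architectures and does not test an arbitrary prescribed one. Theorem 4 is asymptotic, and neither the exponent $1/17$ nor the logarithmic factor has been optimized.

## 4 Implementation under Gaussian Noise

We count arithmetic operations, Gaussian samples and singular value decompositions.

**Independent copies.** Let $r=9\lceil\log_2n\rceil$ and $\tau^2=r\sigma^2$. Draw independent standard complex Gaussian matrices $\Xi_1,\dots,\Xi_r$ with average $\bar\Xi$. A covariance calculation shows that the matrices $A+\tau(\Xi_s-\bar\Xi)$ are independent observations of $M$ at noise level $\tau$. Every stage below uses fresh copies, denoted $A'$ and $A''$, shared by all candidates of that stage. At most $7\log_2n+2\le r$ copies are needed.

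Estimate $\chi(i,k;j,m)$ by $A'_{ij}\overline{A'_{im}}\,\overline{A'_{kj}}A'_{km}$ if $i\ne k$ and $j\ne m$, and by 1 otherwise. This estimate is unbiased. Since $\rho^2(\chi)=2-2\operatorname{Re}\chi$, it yields unbiased estimates of all averages of $\rho^2(\chi)$. For a product of two cross ratios we use two copies and take the real part. Hats denote these estimates, and $\hat\Delta^2$ is the maximum of the corresponding $\hat d^{\,2}$. Put $\eta=n^{-1/40}$.

**The criterion.** A natural score for a partition is the sum over its blocks $X$ of

$$e(X)=\|X\|_F^2-\|X\|_{op}^2,$$

the squared distance from $X$ to matrices of rank at most one. It was used by Noroozi et al. (2021) for networks and by Zheng et al. (2023) for butterflies. We use $D$, which controls this score (see (A.3)) and has an unbiased estimate.

For a grid $z=(R,C)$, let $\mu(X)$ be the vector of the minors $X_{ij}X_{km}-X_{im}X_{kj}$, indexed by the $n^3$ quadruples with $i\sim_Rk$ and $j\sim_Cm$. Then $D(z)=n^{-3}\|\mu(M)\|^2$, and we set

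$$\hat D(z)=n^{-3}\operatorname{Re}\,\mu(A')^*\mu(A'').$$

**Finding a chain.** Start at $x_0=\mathbf 0$. Given $x_s=(R,C)\ne\mathbf 1$, form one candidate for each row $h\ne1$.

1. Estimate $T(i,k)=\mathbb E[\chi(1,h;J,J')\chi(i,k;J,J')]$, where $(J,J')$ is a $C$-pair. For each $a\in R$, take the first row $i\in a$ and set $a^+=R[k]$, where $k$ maximizes $\hat T(i,k)$.
2. Estimate $W(j,m)=\mathbb E\,\rho^2(\chi(I,K;j,m))$, where $I$ is a uniform row and $K$ is uniform in $R[I]^+$. Relate $j,m$ if $j\sim_Cm$ and $\hat W(j,m)\le\gamma^2/25$. Discard the candidate unless this defines a partition $\tilde C$.
3. Relate $i,k$ if $\hat d^{\,2}_{\tilde C}(i,k)\le\gamma^2/25$. Discard the candidate unless this relation and $\tilde C$ define a grid $z>x_s$ with $\nu(z)/\nu(x_s)$ prime.
4. Keep $z$ if $\hat\Delta^2(z)\le(2s+1)\eta$, and compute $\hat D(z)$.

Let $x_{s+1}$ be a kept candidate with the smallest $\hat D$, or report failure if there is none.

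**Fitting the gates.** We use nested projections, as in Oseledets (2011) and Persson et al. (2026), guided by a pilot estimate $P$. Let $(R,C)$ be the first grid of the chain with $\nu\ge\sqrt n$. Define $P_{ij}$ as the average of $A'_{im}A'_{kj}\overline{A'_{km}}$ over $k\in R[i]\setminus\{i\}$ and $m\in C[j]\setminus\{j\}$.

We attach a unit vector $u_{ab}\in\mathbb C^a$ to each block $(a,b)$ of each $x_l$, starting with the scalar 1 for $l=0$. For $l\ge1$, let $c\supset b$ be the column class of $x_{l-1}$. Let $U_{ab}$ have the orthonormal columns $u_{a'c}$, extended by zeros, where $a'\subset a$ runs over the row classes of $x_{l-1}$. Take a leading right singular vector $v$ of $U_{ab}^*P_{ab}$. Using one fresh copy for each $l$, set

$$g_{ab}=\frac{U_{ab}^*A'_{ab}v}{\|U_{ab}^*A'_{ab}v\|},\qquad u_{ab}=U_{ab}\,g_{ab}.$$

The blocks of the last grid are single columns $j$, with vectors $u_j$. Using one more copy, let column $j$ of $\hat M$ be $u_ju_j^*A'_{\cdot j}$.

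In the labels given by the chain, $u_j(i)$ is the product over $l$ of $g_{ab}(i_l)$, where $(a,b)$ is the block of $x_l$ that contains $(i,j)$. Absorbing the scalar $u_j^*A'_{\cdot j}$ into the last gate puts $\hat M$ in the form (1).

## Appendix A

### A.1 Proof of Theorem 1

**Overview.** The blocks of the join and of the meet have rank one, so invertibility bounds their sizes. The two resulting inequalities are opposite to each other, which forces equality.

**Proof.** Let $x=(R,C)$, $y=(R',C')$, $\alpha=|R\wedge R'|$ and $\beta=|C\wedge C'|$. Rows related by $R$ or by $R'$ are proportional on each class of $C\wedge C'$. Since $M$ has no zeros, proportionality is transitive. Hence the blocks of $x\vee y$ have rank one and, symmetrically, so do those of $x\wedge y$. By Lemma 5, classes of $R\vee R'$ have at most $\beta$ rows, and classes of $C\vee C'$ have at most $\alpha$ columns.

For $a\in R$, let $u(a)$ be the number of classes of $R'$ that meet $a$, and let $\bar a$ be the class of $R\vee R'$ containing $a$. For $b\in C'$, let $v(b)$ be the number of classes of $C$ that meet $b$, and let $\bar b$ be the class of $C\vee C'$ containing $b$. Then

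$$u(a)\,|C'|\le|\bar a|\le\beta,\qquad v(b)\,|R|\le|\bar b|\le\alpha.\tag{A.1}$$

Summing over $a$ gives $\alpha|C'|\le\beta|R|$. Summing over $b$ gives $\beta|R|\le\alpha|C'|$. Hence equality holds everywhere in (A.1), and Lemma 5 shows that $x\vee y$ and $x\wedge y$ are splits. Moreover,

$$\nu(x\vee y)\,\nu(x\wedge y)=\beta\cdot\frac n\alpha=\frac{n|C'|}{|R|}=|C|\,|C'|.$$

The rest is the usual Jordan–Hölder argument. We show, by induction on $n/\nu(w)$, that any two maximal chains from a split $w$ to $\mathbf 1$ have the same multiset of radices. Let their first steps be $x$ and $y$. If $x=y$, apply the induction hypothesis.

Otherwise $x\wedge y=w$. Put $z=x\vee y$, so that $\nu(z)/\nu(x)=\nu(y)/\nu(w)$ by (2). A split $x'$ with $x<x'<z$ would satisfy $x'\vee y=z$ and $x'\wedge y=w$. Then (2) would give $\nu(x')=\nu(x)$, which is impossible. Likewise, no split lies strictly between $y$ and $z$. Apply the induction hypothesis at $x$ and at $y$. Both original chains have the radices $\nu(x)/\nu(w)$ and $\nu(y)/\nu(w)$, together with those of a maximal chain from $z$. ∎

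### A.2 Proof of Theorem 2

By Lemma 2, every closure computed at $x$ is a split greater than $x$. Any split $w>x$ has larger row classes than $x$, so it merges $R[1]$ with some class $a$. The corresponding closure is then at most $w$. Therefore no split lies strictly between $x$ and the closure with the smallest $\nu$. The algorithm thus builds a maximal chain, and Lemma 1(b) turns it into a factorization of $M$ with the canonical radices.

Any other factorization gives a chain of splits, which can be refined to a maximal one. Theorem 1 then yields the statement about groups. Since $q+q'\le qq'$ for $q,q'\ge2$, refinement does not increase the cost. A dyadic chain is already maximal.

Computing $C(R)$ takes $O(n^3)$ operations, and computing all matrices in the definition of $\Phi(R)$ takes $\sum_bO(n^2|b|)=O(n^3)$. One step of the algorithm evaluates $\Phi$ at most $|R|^2$ times, and $|R|$ is at least halved at each step. The total is $O(n^5)$. ∎

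### A.3 Proof of Theorem 3

Every cross ratio satisfies $\rho(\chi_A/\chi)\le4\varepsilon$, and $8L\varepsilon\le0.08\gamma$. We prove by induction that the grid $x_s$ reached after $s$ steps satisfies

$$\delta(x_s)\le8s\varepsilon,\qquad|\Lambda(x_s)|=s.$$

This is clear for $s=0$. Let $s<L$ and $x=x_s$. Since $\Delta\le\delta$, Lemma 4 provides $l$ and $y=(R',C')$.

*The grid $y$ is kept.* Take $h$ with $\lambda(1,h)=l$. Two distinct columns in a class of $C$ have level greater than $l$ if they are together in $C'$, and level $l$ otherwise. By (3), step 1 returns $C'$.

The largest value tested in step 2 is at most $\delta(x)+4\varepsilon<\gamma/4$ if $i\sim_{R'}k$. Otherwise, by Lemma 4(b), it is at least $\gamma/2-2\delta(x)-4\varepsilon>\gamma/4$. Thus step 2 returns $R'$.

For a quadruple tested in step 3, Lemma 4(a) gives $k'\in R[i]$ with $\lambda(k',k)=l=\lambda(j,m)$. Hence $\rho(\chi_A(i,k;j,m))\ge\gamma-\delta(x)-4\varepsilon>\gamma/4$.

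*The selected grid.* It follows that the selected $z=x_{s+1}$ satisfies

$$\delta_A(z)\le\delta_A(y)\le(8s+4)\varepsilon,\qquad\delta(z)\le8(s+1)\varepsilon .$$

By Lemma 3, $\Lambda(z)$ strictly contains $\Lambda(x)$. Suppose that the difference contains two levels $l_1<l_2$. Choose rows of level $l_1$ that are together in $z$, and columns of level $l_2$ that are together in $x$. This quadruple is tested in step 3, but (3) gives $\rho(\chi_A)\le4\varepsilon$, a contradiction. This completes the induction.

Each step adds one level, so the radices of the chain are a permutation of $q_1,\dots,q_L$. By Lemma 1(b), $\rho(A_{ij}/B_{ij})\le\sum_{s=0}^{L-1}(8s+4)\varepsilon=4L^2\varepsilon$. ∎

### A.4 Proof of Theorem 4

**Overview.** Crude estimates keep $\Delta$ small and ensure that the grid $y$ of Lemma 4 is always a candidate. A sharper variance bound then keeps $D$ of order $\tau^2/n$, up to logarithms. Finally, we bound the error of the nested projections in terms of $D$.

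**Proof.** Throughout, $n$ is large and $\lesssim$ hides factors that depend only on $\gamma$. By (3), the cross ratios of two rows of a gate, taken against one fixed column, give $q_l$ points of the unit circle at mutual distance at least $\gamma$. Hence $q_l\le Q=2\pi/\gamma$.

We apply Lemma 7 to each statistic conditionally on all earlier copies. There are $O(n^3\ln n)$ statistics, so all exceptional events below have total probability at most $1/n$.

*Accuracy of the crude estimates.* Consider $\hat T$, or $\hat d^{\,2}$ for a partition with equal classes, or $\hat W$ when the map $a\mapsto a^+$ is at most $Q$-to-one. Each is an average of terms indexed by pairs of rows or pairs of columns. Each index occurs in at most a fraction $(1+Q)/n$ of the pairs, and terms with no common index are independent.

The terms have degree at most 8 in the noise and variance $\lesssim(1+\tau^2)^8$. The average therefore has variance $\lesssim(1+\tau^2)^8/n$. By Lemma 7, its error is $\lesssim n^{8/17-1/2}\ln^8n$, which is at most $\eta$ for large $n$.

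*The grid $y$ is kept.* We prove by induction that $\Delta^2(x_s)\le2s\eta$ and $|\Lambda(x_s)|=s$. This holds for $s=0$. Let $s<L$ and $x=x_s=(R,C)$, write $\Delta=\Delta(x)=o(1)$, and take $l$ and $y=(R',C')$ from Lemma 4. Choose $h$ with $\lambda(1,h)=l$.

In this part, row vectors carry the inner product $\langle u,v\rangle=n^{-1}\sum_ju_j\bar v_j$, for which the rows of $M$ are orthonormal. Let $E_C$ denote averaging over the classes of $C$. Put $f=M_1\bar M_h$. This vector is constant on the classes of $C_l$, and $E_Cf=0$ by Lemma 6, because $C\preceq C_{l-1}$. Direct expansion gives

$$T(i,k)=\|E_C(fM_i\bar M_k)\|^2,\qquad d_C^2(i,k)=2\|g-E_Cg\|^2=2-2\|E_Cg\|^2,\quad g=M_i\bar M_k .$$

We bound $T(i,k)$ in three cases.

(i) For $c\in C_{l-1}$, the vector $fM_i1_c$ lies in the span of the rows in $R_l[i]$, by Lemma 5. Parseval's identity gives

$$\sum_{k\in R_l[i]}\|E_{C_{l-1}}(fM_i\bar M_k)\|^2=\sum_c\sum_{k\in R_l[i]}\frac{|\langle fM_i1_c,M_k\rangle|^2}{\|1_c\|^2}=|C_{l-1}|.$$

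The left side has $q_l|C_{l-1}|$ terms, and $C\preceq C_{l-1}$. Hence $\max_kT(i,k)\ge1/Q$.

(ii) If $k\sim_Ri$, then $E_C(fg)=E_C(f(g-E_Cg))$ for $g=M_i\bar M_k$. Hence $T(i,k)\le\Delta^2/2$.

(iii) Let $k\not\sim_{R'}i$, and put $\kappa(k)=\|E_{C'}(M_i\bar M_k)\|^2$. Since $f$ is unimodular and constant on the classes of $C'$, one has $T(i,k)\le\kappa(k)$. By Parseval's identity, the sum of $\kappa$ over all rows is $|C'|$. Each of the $|C'|$ rows of $R'[i]$ contributes at least $1-\Delta^2/2$, by Lemma 4(c). So some $k'\in R'[k]$ has $\kappa(k')\le\Delta^2/2$.

Write $M_i\bar M_k=M_i\bar M_{k'}\,g'$ with $g'=M_{k'}\bar M_k$. Since $|E_{C'}g'|\le1$ entrywise,

$$\sqrt{\kappa(k)}\le\sqrt{\kappa(k')}+\|g'-E_{C'}g'\|\le\sqrt2\,\Delta .$$

As $2\Delta^2+2\eta<1/Q$, step 1 chooses $a^+\ne a$ inside the same class of $R'$ as $a$. In particular, $a\mapsto a^+$ is at most $Q$-to-one.

In step 2, let $K'$ be uniform in $R[I]\cap R_l[K]$. By Lemma 4(a), $(I,K')$ is an $R$-pair and $\lambda(K',K)=l$. Let $j\sim_Cm$. If $j\sim_{C'}m$, then $W(j,m)=d_R^2(j,m)\le\Delta^2$. Otherwise $\lambda(j,m)=l$, and (3) gives $\sqrt{W(j,m)}\ge\gamma-\Delta$. So step 2 returns $C'$.

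By Lemma 4(b) and (c), step 3 returns $R'$. Since $q_l$ is prime and $\hat\Delta^2(y)\le\Delta^2+\eta$, the grid $y$ is kept.

Every kept $z$ has $\Delta^2(z)\le(2s+2)\eta$. By Lemma 3 and the primality of $\nu(z)/\nu(x)$, the set $\Lambda(z)$ has exactly one more element than $\Lambda(x)$. This completes the induction and shows that the chain has the canonical radices.

*An upper bound for $D(x_s)$.* Fix a candidate $z$, and write $\mu(A')=\mu(M)+\xi_1+\xi_2$, with $\xi_1$ linear and $\xi_2$ quadratic in the noise. These vectors are centered and uncorrelated. Let $\Sigma_1,\Sigma_2$ be their covariance matrices and $\Sigma=\Sigma_1+\Sigma_2$.

A noise entry appears in each of the four corners of at most $n$ quadruples. The Cauchy–Schwarz inequality therefore gives $\|\Sigma_1\|_{op}\le16\tau^2n$. Also $\operatorname{Tr}\Sigma_1\le4\tau^2n^3$. The nonzero coordinates of $\xi_2$ form uncorrelated groups of four, equal up to sign and of variance $2\tau^4$. Hence $\|\Sigma_2\|_{op}\le8\tau^4$ and $\operatorname{Tr}\Sigma_2\le2\tau^4n^3$. Since $\tau^4\le n$,

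$$\operatorname{Var}\hat D(z)\le n^{-6}\big(2\|\Sigma\|_{op}\|\mu(M)\|^2+\operatorname{Tr}\Sigma^2\big)\le\frac{48\tau^2D(z)+160\tau^4}{n^2}.$$

The statistic has degree 4. By Lemma 7 and the inequality of arithmetic and geometric means,

$$|\hat D(z)-D(z)|\le\frac{D(z)}{4L}+\zeta,\qquad\zeta\lesssim\frac{\tau^2\ln^2n}{n}.$$

Now $\hat D(x_{s+1})\le\hat D(y)$ and $D(y)\le D(x_s)$. Thus $D(x_{s+1})\le(1+1/L)D(x_s)+3\zeta$. Since $D(x_0)=0$,

$$\max_sD(x_s)\le D_*:=9L\zeta .\tag{A.2}$$

Approximate a block of $x_s$ by the rank-one matrix with entries $M_{im}M_{kj}/M_{km}$, and average over the $n$ positions $(k,m)$ in the block. This gives

$$\sum_{(a,b)\text{ block of }x_s}e(M_{ab})\le n^2D(x_s)\le n^2D_* .\tag{A.3}$$

*The pilot.* Condition on the chain, and let $P^0=\mathbb EP$. Each $P_{ij}$ averages at least $n/4$ terms, so Jensen's inequality gives $\|P^0-M\|_F^2\le4n^2D_*$.

Terms that differ in both $k$ and $m$ are independent, and both sides of a block have length at least $\sqrt n/Q$. Hence $\operatorname{Var}P_{ij}\lesssim(1+\tau^2)^3/\sqrt n$. Lemma 7 gives $\max_{i,j}|P_{ij}-P^0_{ij}|\le\eta$.

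*An upper bound for the final error.* Let $\mathcal L_l=\sum(n-\|u_{ab}^*M_{ab}\|^2)$, with the sum over the blocks of $x_l$. Then $\mathcal L_0=0$. For a block of $x_l$, put $F=U_{ab}^*M_{ab}$ and $g=g_{ab}$. By the construction of $U_{ab}$,

$$\mathcal L_{l-1}=\sum_{a,b}(n-\|F\|_F^2),\qquad\mathcal L_l-\mathcal L_{l-1}=\sum_{a,b}\|F-gg^*F\|_F^2 .$$

Apply Lemma 8 with $\tilde F=U_{ab}^*P_{ab}$ and $w=U_{ab}^*(A'-M)_{ab}v$, and note that $e(F)\le e(M_{ab})$. The first alternative gives

$$\|F-gg^*F\|_F^2\le18\,e(M_{ab})+8\|w\|^2 .$$

The second gives $\|F\|_F^2\le27\big(e(M_{ab})+\|(P^0-M)_{ab}\|_F^2+\eta^2n\big)$. Substituting $n=\|F\|_F^2+(n-\|F\|_F^2)$ and using $27\eta^2\le1/2$, we obtain in that case

$$\|F-gg^*F\|_F^2\le\|F\|_F^2\le54\big(e(M_{ab})+\|(P^0-M)_{ab}\|_F^2\big)+54\eta^2(n-\|F\|_F^2).$$

Given the earlier copies, the $n$ vectors $w$ are independent centered Gaussians with covariance $\tau^2I$ and dimension at most $Q$. So $\sum\|w\|^2\le2Q\tau^2n$, by Lemma 7. Summing over the blocks and using (A.3),

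$$\mathcal L_l\le(1+54\eta^2)\,\mathcal L_{l-1}+270\,n^2D_*+16Q\tau^2n .$$

Since $L\eta^2\to0$, inequality (A.2) yields $\mathcal L_L\lesssim L^2\tau^2n\ln^2n$. Finally, by orthogonality and Lemma 7,

$$\|\hat M-M\|_F^2=\mathcal L_L+\sum_j|u_j^*(A'-M)_{\cdot j}|^2\le\mathcal L_L+2\tau^2n\lesssim\sigma^2n\ln^5n .\qquad∎$$

### A.5 Proof of Theorem 5

Fix dyadic labels, and put $\theta=\sigma/(20\sqrt n)$. For $l<L$, let $\omega_l$ be a $\{0,1\}$-valued function of $(j_{<l},i_{>l+1})$. Together these functions have $d=(L-1)n/4$ coordinates. Set

$$\Theta^\omega_{ij}=\theta\sum_{l<L}(-1)^{j_l+i_{l+1}}\,\omega_l(j_{<l},i_{>l+1}),\qquad M^\omega_{ij}=(-1)^{\sum_li_lj_l}\exp\big(\sqrt{-1}\,\Theta^\omega_{ij}\big).$$

The $l$-th summand inserts a diagonal unitary matrix between factors $l$ and $l+1$ of the Walsh–Hadamard transform. Hence $M^\omega\in\mathcal H(n,2)$.

Changing $i_{l+1}$ negates the $l$-th summand and leaves all later ones unchanged. So summands with different $l$ are orthogonal, and

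$$\|\Theta^\omega-\Theta^{\omega'}\|_F^2=4n\theta^2\|\omega-\omega'\|_1=\frac{\sigma^2}{100}\|\omega-\omega'\|_1 .$$

Since $L\theta\le\pi$, the quantity $\|M^\omega-M^{\omega'}\|_F^2$ lies between $4/\pi^2$ times this value and this value. The Kullback–Leibler divergence between two such models is $\sigma^{-2}\|M^\omega-M^{\omega'}\|_F^2\le d/100$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{d/8}$ vectors $\omega$ at mutual Hamming distance at least $d/8$. Their matrices are at squared distance at least $\sigma^2d/(200\pi^2)$ from one another. By Fano's inequality, any test between them has maximal error probability at least

$$1-\frac{d/100+\ln2}{(d/8)\ln2}\ge\frac12$$

for large $n$. Rounding an estimator to the nearest of these matrices proves the claim. ∎

### A.6 Proofs of Lemmas 1–4

**Proof of Lemma 1.** (a) On a block of $t_l$, the first $l$ factors of (1) depend only on the row, and the others only on the column. The class sizes are $q_1\cdots q_l$ and $q_{l+1}\cdots q_L$.

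(b) Number the row classes of $x_{l-1}$ inside each row class of $x_l$ to obtain the digit $i_l$. Number the column classes of $x_l$ inside each column class of $x_{l-1}$ to obtain $j_l$. Let $i^{(l)}$ be $i$ with digits $1,\dots,l$ set to 1, and let $j^{(l)}$ be $j$ with digits $l+1,\dots,L$ set to 1. Define

$$B_{ij}=A_{i^{(L)}j}\prod_{l=1}^L\frac{A_{i^{(l-1)}j^{(l)}}}{A_{i^{(l)}j^{(l)}}}.$$

The $l$-th factor depends only on $(i_{\ge l},j_{\le l})$. The prefactor depends only on $j$ and can be absorbed into the last gate. Telescoping gives $A_{ij}/B_{ij}=\prod_l\chi_A(i^{(l-1)},i^{(l)};j,j^{(l)})$. ∎

**Proof of Lemma 2.** Row $i$ of $M\operatorname{diag}(1_b)M^{-1}$ lists the coordinates of $M_i1_b$ in the basis of rows of $M$. If $i\sim_Rk$, then $M_k$ is a linear combination of the vectors $M_i1_b$, $b\in C(R)$. One of them must have a nonzero $k$-th coordinate. Thus $R\preceq\Phi(R)$.

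At the fixed point, the $|C(\bar R)|$ independent vectors $M_i1_b$ lie in the span of the rows in $\bar R[i]$. So each row class has at least $|C(\bar R)|$ rows. All blocks have rank one, and Lemma 5 shows that $\operatorname{cl}(R)$ is a split.

Let $(R',C')$ be a split with $R\preceq R'$. Then $C'\preceq C(R)$. By Lemma 5, every $M_i1_b$ with $b\in C(R)$ lies in the span of the rows in $R'[i]$, so $\Phi(R)\preceq R'$. Iterating gives $\bar R\preceq R'$ and $C'\preceq C(\bar R)$, which proves minimality.

Finally, let $x=(R'',C'')$ be a split with $R''\preceq R$. One has $C''\preceq C(R'')$, and Lemma 5 bounds the classes of $C(R'')$ by $|R''|$. Hence $C(R'')=C''$, and so $C(\bar R)\preceq C''$. ∎

**Proof of Lemma 3.** Let $J,J'$ be uniform columns, coupled in any way such that $J\sim_CJ'$. Draw $J''$ uniformly from their class. Both $(J,J'')$ and $(J',J'')$ are $C$-pairs, so the triangle inequality gives

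$$\big(\mathbb E\,\rho^2(\chi(i,k;J,J'))\big)^{1/2}\le2\,d_C(i,k).\tag{A.4}$$

This holds for every partition $C$.

Let $\Lambda=\Lambda(x)$, and let $\Lambda'$ be the set of levels that occur inside classes of $C$. For a uniform row $I$ and a uniform column $J$, consider the conditional entropies

$$g_l=\mathsf H(I_l\mid R[I],I_{>l}),\qquad h_l=\mathsf H(J_l\mid C[J],J_{<l}).$$

They lie in $[0,\ln q_l]$, with $g_l=0$ for $l\notin\Lambda$ and $h_l=0$ for $l\notin\Lambda'$. The chain rule gives $\sum g_l=\ln|C|$ and $\sum h_l=\ln|R|$, so

$$\sum_l(g_l+h_l)=\ln n=\sum_l\ln q_l .\tag{A.5}$$

Let $l\in\Lambda$, and choose $i\sim_Rk$ of level $l$. Let $(J,J')$ be a $(C\wedge C_{l-1})$-pair. If $J_l\ne J'_l$, these columns have level $l$. By (3) and (A.4),

$$p:=\mathbb P(J_l\ne J_l')\le4\Delta^2(x)/\gamma^2\le1/25 .$$

The columns $J,J'$ are independent given $(C[J],J_{<l})$. Fano's inequality therefore yields

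$$h_l\le\mathsf H(J_l\mid J'_l)\le-p\ln p-(1-p)\ln(1-p)+p\ln q_l<\tfrac12\ln q_l .$$

Symmetrically, an $(R\wedge R_l)$-pair shows that $g_l<\frac12\ln q_l$ for $l\in\Lambda'$.

Hence $g_l+h_l\le\ln q_l$ for every $l$, strictly so if $l$ belongs to both of $\Lambda,\Lambda'$ or to neither. By (A.5), equality holds for every $l$. So $\Lambda'=[L]\setminus\Lambda$ and $\ln|C|=\sum_{l\in\Lambda}\ln q_l$. ∎

**Proof of Lemma 4.** Write $\Lambda=\Lambda(x)$ and $\Delta=\Delta(x)$. If all levels inside a set of rows belong to $\Gamma\subset[L]$, then the digits indexed by $\Gamma$ determine its elements. The set thus has at most $\prod_{s\in\Gamma}q_s$ elements. The same holds for columns. By Lemma 3, the digits in $\Lambda$ label each class of $R$ bijectively, and the remaining digits label each class of $C$ bijectively.

Since $[l-1]\subset\Lambda$, one has $C\preceq C_{l-1}$. Thus $C'$ divides each class of $C$ into $q_l$ equal parts according to digit $l$.

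For $i\in a\in R$, exactly $q_1\cdots q_{l-1}$ rows of $a$ agree with $i$ on the digits in $\Lambda\setminus[l-1]$. Their mutual levels are less than $l$, so they make up $R_{l-1}[i]$. This proves $t_{l-1}\le x$. As $l\notin\Lambda$, a class of $R_l$ that meets $a$ does so in exactly one class of $R_{l-1}$.

Let $S(a)$ be the union of the classes of $R_l$ that meet $a$, so that $|S(a)|=q_l|a|$. For $i\in S(a)$, choose $i^a\in a\cap R_l[i]$. Since $t_l$ is a split,

$$\chi(i,k;j,m)=\chi(i^a,k^a;j,m)\qquad\text{for }i,k\in S(a),\ j\sim_{C'}m .\tag{A.6}$$

By (A.4), $d_{C'}\le2d_C$. Hence $S(a)$ has $d_{C'}$-diameter at most $2\Delta$.

Let $s\notin\Lambda\cup\{l\}$. Shifting digit $s$ cyclically in the bijective labeling of each class of $C$ defines a permutation $\pi$ that preserves the classes of $C'$, with $\lambda(j,\pi j)=s$. Apply (3) and (A.4) to $C'$ and $(J,\pi J)$. It follows that two rows of level $s$ are at $d_{C'}$-distance at least $\gamma/2$.

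Now let $k\notin S(a)$. The set $S(a)\cup\{k\}$ is too large to have all its levels in $\Lambda\cup\{l\}$, so it contains two rows at distance at least $\gamma/2$. One of them must be $k$. Therefore

$$d_{C'}(i,k)\ge\gamma/2-2\Delta>2\Delta\qquad\text{for all }i\in S(a).$$

In particular, $k$ is not $R$-related to any row of $S(a)$, so $S(a)$ is a class of $R'$. This holds for every $a$, and proves (a) and (b).

The bound $\delta(y)\le\delta(x)$ follows from (A.6). Suppose now that all $|M_{ij}|=1$. Then $d_C^2(i,k)$ is twice the mean variance of $M_i\bar M_k$ within the classes of $C$, so $d_{C'}\le d_C$. By (A.6), $d_{C'}(i,k)\le\Delta$ whenever $i\sim_{R'}k$.

By (a), the law of $(R_l[I],R_l[I'])$ is the same for an $R$-pair and for an $R'$-pair. Hence $d_{R'}(j,m)=d_R(j,m)$ for $j\sim_{C'}m$, which gives $\Delta(y)\le\Delta$. For the same reason, with $(I,I')$ an $R$-pair,

$$D(y)=\mathbb E\,d_{C'}^2(I,I')\le\mathbb E\,d_C^2(I,I')=D(x).\qquad∎$$

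### A.7 Supplementary Lemmas

**Lemma 5.** *Let all blocks of a pair $(R,C)$ have rank one. Then every row class has at most $|C|$ rows, and every column class has at most $|R|$ columns. If equality holds for all row classes, or for all column classes, then the pair is a split. For a split, the rows in $R[i]$ span the same space as the vectors $M_i1_b$, $b\in C$.*

**Proof.** The rows in $R[i]$ are independent and lie in the span of these $|C|$ vectors. This gives the bound for rows and the last claim. Columns are treated symmetrically. If one family of bounds is tight, then $|R||C|=n$, and counting shows that the other family is tight too. ∎

**Lemma 6.** *Let $M$ be complex Hadamard with a factorization (1), and let $\lambda(i,k)=l$. Then $M_i\bar M_k$ sums to zero on every class of $C_{l-1}$. If $q_l=2$, then $\chi(i,k;j,m)=-1$ whenever $\lambda(j,m)=l$.*

**Proof.** For $c\in C_{l-1}$, Lemma 5 places $M_i1_c$ in the span of the rows in $R_{l-1}[i]$, all of which are orthogonal to $M_k$. If $q_l=2$, then $M_i\bar M_k$ is constant on each of the two equal classes of $C_l$ inside $c$, so its two values are opposite. ∎

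**Lemma 7.** *If $X$ is a polynomial of degree at most $d$ in independent Gaussian variables, then, with probability at least $1-n^{-10}$,*

$$|X-\mathbb EX|\le3\,(10\ln n)^{d/2}\sqrt{\operatorname{Var}X}.$$

**Proof.** Gaussian hypercontractivity gives $\|X-\mathbb EX\|_p\le(p-1)^{d/2}\|X-\mathbb EX\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5). Apply Markov's inequality with $p=10\ln n$. ∎

**Lemma 8.** *Let $F,\tilde F$ be matrices of the same size, let $v$ be a leading unit right singular vector of $\tilde F$, and let $Fv+w$ be a multiple of a unit vector $g$. Then*

$$\|F-gg^*F\|_F\le3\sqrt{e(F)}+2\|w\|\qquad\text{or}\qquad\|F\|_F\le3\sqrt{e(F)}+3\|\tilde F-F\|_F .$$

**Proof.** Write $F=s\,g_0v_0^*+F'$, where the first term is a leading term of the singular value decomposition, so that $\|F'\|_F^2=e(F)$.

Suppose that $|v_0^*v|\ge1/2$. Projecting $Fv+w$ orthogonally to $g$ gives $s\|g_0-gg^*g_0\|\le2(\|F'\|_F+\|w\|)$. This implies the first inequality.

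Otherwise, since $\tilde Fvv^*$ is a best rank-one approximation of $\tilde F$,

$$\tfrac{\sqrt3}2\,s\le\|F-Fvv^*\|_F\le\|\tilde F-s\,g_0v_0^*\|_F+\|\tilde F-F\|_F\le\|F'\|_F+2\|\tilde F-F\|_F .$$

The second inequality follows from $\|F\|_F\le s+\|F'\|_F$. ∎
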